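# Power-Law Running Times of Double Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The double adaptive methods 2AdaSGD and 2AdaSPIDER of Huang and Luo choose mini-batch sizes from recent stochastic gradient mappings, and their guarantees hold in expectation. In this paper, we determine how far these guarantees extend to higher moments and to high probability. Even with bounded gradient noise, the worst-case time to reach an $\epsilon$-stationary iterate has a power-law tail.

For step sizes at most $1/(2L)$ and batch multiplier $\alpha\ge4$, the critical moment of 2AdaSGD with window $m$ is $\Theta(\alpha m)$, where the worst case includes large noise levels. That of 2AdaSPIDER is $\Theta(\min\{\alpha,1/\nu\})$, where $\nu\le1/4$ is the relative variance accumulated in one epoch.

With its recommended constants and the identity or Adam-like matrix, 2AdaSPIDER needs $\Omega(\delta^{-1/3}\epsilon^{-3/2})$ stochastic gradients on worst-case large finite sums to succeed with probability $1-\delta$ as $\epsilon\to0$. The best tuning of these constants replaces $\delta^{-1/3}$ by $\Theta(\sqrt{\ln(1/\delta)})$.

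## Introduction

Many learning tasks lead to the nonconvex problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where $f$ is smooth and $h$ is closed, convex and possibly nonsmooth. A stochastic gradient method for (1) must choose a learning rate and a batch size.

Huang and Luo (2025) adapt both. Their learning rate is a matrix, and their batch size is inversely proportional to the mean squared norm of recent stochastic gradient mappings, extending a rule of Ji et al. (2020). They prove stochastic first-order oracle (SFO) complexities of $O(n\epsilon^{-1}\wedge\epsilon^{-2})$ for 2AdaSGD and $O(\sqrt n\epsilon^{-1}\wedge\epsilon^{-3/2})$ for 2AdaSPIDER, in expectation.

These orders leave little room for improvement, but they say little about a single run. Under bounded noise, SGD with a fixed batch overruns its usual iteration bound with exponentially small probability. It is natural to expect the same of the double adaptive methods.

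This expectation is false. The batch rule cannot distinguish a large gradient from a large estimation error. An unlucky batch therefore shrinks the next batch, which enlarges the next error. Each doubling of the error costs only a constant factor in probability, and a large error can lift the iterate to a height from which the descent is long. The recursive estimator of SPIDER contains a second loop of this kind.

We measure the effect by the *critical moment* $\kappa$, the supremum of the orders $p$ for which the $L^p$ norm of the running time obeys the usual bound. Table 1 summarizes the results.

| Method | Reference | Guarantee |
|---|---|---|
| AbaSPIDER | Ji et al. (2020) | in expectation |
| 2AdaSGD, 2AdaSPIDER | Huang and Luo (2025) | in expectation |
| SGD with a fixed batch | standard; see Remark 2 | $\kappa=\infty$ |
| 2AdaSGD | Theorem 1 | $\kappa=\Theta(\alpha m)$ |
| 2AdaSPIDER | Theorem 2 | $\kappa=\Theta(\alpha\wedge\nu^{-1})$ |
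| 2AdaSPIDER, recommended constants | Theorem 2 | $1\le\kappa<3$ |

Table 1: Earlier guarantees, and critical moments under bounded noise in the parameter range (5).

Our contributions are the following.

1) We construct two-dimensional problems with bounded noise on which, with probability at least $cK^{-p}$, no iterate is $\epsilon$-stationary during $K$ times the usual number of iterations. The accuracy $\epsilon$ must be small, and for 2AdaSGD the noise bound must be large, depending on $K$.

2) We prove moment bounds for every regularizer and every admissible matrix sequence. They match the exponent $p$ up to an absolute factor. For 2AdaSPIDER, and for 2AdaSGD with window one, the match is exact in the small-step limit.

3) We show that the best tuning of the scalar constants of 2AdaSPIDER has leading SFO complexity $\Theta(\sqrt{\ln(1/\delta)}\,\epsilon^{-3/2})$. For $h=0$, clipping the step removes the dependence on $\delta$ from the leading term.

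The lower bounds concern these two methods, not all algorithms.

## Related Work

### Adaptive Batch Size and Variance Reduced Methods

De et al. (2017) choose the batch size by comparing the gradient with its variance. Ji et al. (2020) replace this test by a rule based on past gradients. Lau, Liu, and Kolar (2024) combine exact norm tests with AdaGrad and obtain high-probability upper bounds that are polynomial in $1/\delta$.

The recursive estimator is due to Nguyen et al. (2017) and Fang et al. (2018), and Wang et al. (2019) analyze it with a constant step in SpiderBoost. At constant confidence, its rates are optimal for mean-squared smooth stochastic problems (Arjevani et al. 2023) and for individually smooth finite sums (Peng, Tang, and Jia 2026). We know of no earlier tail lower bound for history-based batch sizes.

### Heavy Tails in Stochastic Gradient Methods

Polynomial dependence on $1/\delta$ is known for SGD (Sadiev et al. 2023) and for norm versions of Adam and AdaGrad (Chezhegov et al. 2025). Those examples put rare outliers in the oracle. Ours have none, because the noise is bounded by the same $\sigma$ that the method uses as its variance parameter.

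That random multiplicative recursions create power laws is classical (Kesten 1973; Goldie 1991). Gürbüzbalaban, Şimşekli, and Zhu (2021) and Hodgkinson and Mahoney (2021) used this idea to study stationary distributions of SGD. We find such recursions in the batch rule and in the SPIDER estimator, and convert them into two-sided bounds on worst-case running times.

## Notations

We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. Throughout, $Z$ is standard normal and $B$ is an independent standard Brownian motion.

For $\alpha>1$, let $\kappa_0(\alpha)$ be the unique $p>1$ with $\|Z^2\|_p=\alpha$. For example, $\kappa_0(4)\approx5.09$. The bounds

$$(2p/e)^p\le\mathbb E|Z|^{2p}\le\sqrt2\,(2p/e)^p$$

give $\kappa_0(\alpha)\le e\alpha/2$, and $\|Z^2\|_p\le p$ for $p\ge3/2$.

## Preliminaries

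**Assumption 1.** *For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$.*

**Assumption 2.** *$F(x_0)-F^*\le\Delta$, where $F^*=\inf F$.*

**Assumption 3.** *$\nabla f$ is $L$-Lipschitz.*

**Assumption 4.** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 5.** *Each matrix $A_t$ is symmetric with $A_t\succeq I$. It may depend on the current and earlier batches.*

These are the assumptions of Huang and Luo, with bounded variance strengthened to bounded noise. Their condition $A_t\succeq\rho I$ reduces to ours on dividing $A_t$ and $\eta$ by $\rho$, and multiplying $\alpha_1,\alpha_2,\epsilon$ by $\rho^2$. We write $\alpha$ for their $\alpha_1$.

## Double Adaptive Gradient Methods

Given a gradient estimate $v_t$, both methods compute

$$x_{t+1}=\arg\min_x\Big\{\langle v_t,x\rangle+\frac1{2\eta}(x-x_t)^TA_t(x-x_t)+h(x)\Big\},\qquad g_t=\frac{x_t-x_{t+1}}\eta.\tag{2}$$

The gradient mapping $\mathcal G_t$ is defined like $g_t$, with $\nabla f(x_t)$ in place of $v_t$. An *adaptive batch* at time $t$ is drawn without replacement and has size

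$$\Big\lceil\frac{\alpha\sigma^2}{\beta_t}\wedge\frac{\alpha_2\sigma^2}\epsilon\Big\rceil\wedge n,\qquad \beta_t=\frac1m\sum_{i=1}^m\|g_{t-i}\|^2.\tag{3}$$

The initial history is $\|g_{-i}\|^2=\chi L\Delta/m$. We round up so that batches are never empty. The lower bounds hold for either rounding.

### 2AdaSGD Algorithm

Every $v_t$ is the mean gradient of a fresh adaptive batch. The window $m$ is a fixed integer.

### 2AdaSPIDER Algorithm

When $m$ divides $t$, an epoch begins and $v_t$ is the mean gradient of an adaptive batch. Otherwise a fresh batch $\mathcal I_t$ of size $b\wedge n$ gives

$$v_t=v_{t-1}+\nabla f_{\mathcal I_t}(x_t)-\nabla f_{\mathcal I_t}(x_{t-1}).\tag{4}$$

We write $\lambda=\eta L$, $m=\lceil\bar m\sigma/\sqrt\epsilon\rceil$ and $b=\lceil\lambda^2m/\nu\rceil$.

The *design constants* of the two methods do not depend on $\epsilon$ and range over

$$0<\lambda\le\tfrac12,\quad \alpha,\alpha_2\ge4,\quad 0\le\chi\le1,\quad 0<\nu\le\tfrac14,\quad \bar m>0.\tag{5}$$

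For 2AdaSPIDER we also allow $\alpha=\infty$, which turns the batch adaptation off. The *recommended constants* are those in Remark 2 of Huang and Luo with $m=b$, namely $\lambda=1/2$, $\alpha=\alpha_2=4$ and $\nu=1/4$.

## Convergence Analysis

All proofs are in the Appendix. Define

$$\tau=\min\{t:\|\mathcal G_t\|^2\le\epsilon\},\qquad T_0=\frac\Delta{\eta\epsilon},$$

and let $N$ be the number of SFO calls used to compute $x_\tau$. A lower bound on $\tau$ applies to every rule that outputs one of the iterates.

We call an order $p>0$ *attainable* if, for some $\alpha_2$ and some $C$ depending only on $p$ and the design constants,

$$\|\tau\|_p\le C(T_0+m)\tag{6}$$

for all $L,\Delta,\sigma,\epsilon$, all admissible problems and all admissible matrices. The critical moment $\kappa$ is the supremum of the attainable orders. The lower bounds below hold for every $\alpha_2$ in (5).

**Theorem 1.** *Consider 2AdaSGD under Assumptions 1, 2, 3 and 5, and put $\bar\alpha=\alpha(1-\lambda/2)^2$.*

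*(a) Every $p<\max\{\kappa_0(\bar\alpha),\ \frac m2(\bar\alpha-1-\ln\bar\alpha)\}$ is attainable.*

*(b) Let $M=1+(Z^2/\alpha-1)/m$ if $m=1$ or $Z^2\ge\alpha$, and $M=0$ otherwise. If $\mathbb EM^p>1$, there is $c>0$ with the following property. For every $K\ge1$, all sufficiently large $\sigma^2/(L\Delta)$ and all sufficiently small $\epsilon/(L\Delta)$, some problem with $d=2$, $h=0$ and $A_t=I$ satisfies*

$$\mathbb P\Big(\tau>KT_0,\ \ N\ge KT_0\frac{\sigma^2}{4\epsilon}\Big)\ge cK^{-p}.\tag{7}$$

*(c) We have $\alpha m/20\le\kappa\le3\alpha m$. Moreover, $\kappa\le\kappa_0(\alpha)$ if $m=1$, and $\kappa\le\alpha m/2$ if $m$ is large enough in terms of $\alpha$.*

**Remark 1.** For $m=1$, the critical moment tends to $\kappa_0(\alpha)$ as $\lambda\to0$. A small learning rate therefore does not remove the power law.

**Remark 2.** For 2AdaSGD, the batch rule alone causes the power law. With the fixed batch size $\lceil48\sigma^2/\epsilon\rceil\wedge n$, we have $\mathbb P(\tau\ge T)\le e^{-T/2}$ for every integer $T\ge16T_0$.

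**Theorem 2.** *Consider 2AdaSPIDER under Assumptions 1, 2, 4 and 5.*

*(a) The order $p=1$ is attainable. An order $p\ge3/2$ is attainable if some $\theta\in(0,1/4]$ satisfies*

$$k_0\|Z^2\|_p\le(1-2\theta)\alpha,\qquad 24pk_0\nu\le\theta^2,\tag{8}$$

*where $k_0=(1+\theta)\big((1-\lambda/2)^{-2}+\theta\big)$.*

*(b) Define*

$$M_0=\frac{Z^2}\alpha\int_0^1e^{2\sqrt\nu B(t)-\nu t}dt,\qquad M_1=\Big(1-\int_0^1e^{\sqrt\nu B(t)-(1+\nu/2)t}dt\Big)^2.$$

*If $\mathbb EM_0^p>1$ or $\mathbb EM_1^p>1$, there is $c>0$ with the following property. For all $L,\Delta,\sigma>0$, every $K\ge1$ and all sufficiently small $\epsilon$, some problem with $d=2$, $h=0$ and $A_t=I$ satisfies*

$$\mathbb P\Big(\tau>KT_0,\ \ N\ge\frac K{\sqrt\nu}\frac{L\Delta\sigma}{\epsilon^{3/2}}\Big)\ge cK^{-p}.\tag{9}$$

*The statement also holds with right side $\exp(-C_0\nu^{-1}\ln^2(2K))$, for an absolute constant $C_0$.*

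*(c) For an absolute constant $C_1$,*

$$\frac{\alpha\wedge\nu^{-1}}{1500}\le\kappa\le\kappa_0(\alpha)\wedge\frac{C_1}\nu.$$

*As $\lambda,\nu\to0$, the critical moment tends to $\kappa_0(\alpha)$. With the recommended constants, $1\le\kappa<3$ and (9) holds with $p=3$.*

**Remark 3.** With the recommended constants, failure probability $\delta$ thus requires $\Omega(\delta^{-1/3}L\Delta\sigma\epsilon^{-3/2})$ SFO calls, for small $\delta$ and sufficiently small $\epsilon$. Averaging over a long epoch in (3) does not help, because the error of the first batch persists through the epoch.

**Remark 4.** For $\alpha=\infty$ and $A_t=I$, the method is SpiderBoost with a fixed batch at the start of each epoch. Its critical moment is finite too, of order $1/\nu$.

We next let the constants depend on $\delta$. Let $N_\delta(\epsilon)$ be the smallest budget for which $\mathbb P(N\le N_\delta(\epsilon))\ge1-\delta$ on every admissible problem and matrix sequence.

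**Theorem 3.** *Consider 2AdaSPIDER under Assumptions 1, 2, 4 and 5. Fix $L,\Delta,\sigma>0$ and $\delta\in(0,1/4]$. There are absolute constants $c,C>0$ such that every choice of design constants in (5) satisfies*

$$\liminf_{\epsilon\to0}\frac{\epsilon^{3/2}N_\delta(\epsilon)}{L\Delta\sigma}\ge c\sqrt{\ln(1/\delta)},$$

*already for $h=0$ and $A_t=I$. For some choice, the corresponding upper limit is at most $C\sqrt{\ln(1/\delta)}$.*

The last result concerns the choice of matrix.

**Theorem 4.** *(a) In sufficiently high dimension, the lower bounds in Theorems 1–3 also hold for the Adam-like matrices of Huang and Luo. These are $A_t=I+\rho^{-1}\mathrm{diag}(\sqrt{a_t})$, where $a_t$ is a moving average of squared batch gradients.*

*(b) Let $h=0$ and let Assumptions 1, 2 and 4 hold. Run 2AdaSPIDER with $A_t=\max\{1,\|v_t\|/\sqrt\epsilon\}I$, $\lambda=1/2$, $\alpha=\infty$, $\alpha_2=1/\nu=200$ and $\bar m=1$. With probability tending to one as $\epsilon\to0$, uniformly over problems, it produces an iterate with $\|\nabla f(x_t)\|^2\le\epsilon$ within $O(L\Delta\sigma\epsilon^{-3/2})$ SFO calls.*

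**Remark 5.** The clipped step in (b) is that of Fang et al. (2018). We include it to show that the factor in Theorem 3 is a loss of the method and is not forced by the problem.

## Conclusion

The guarantees of 2AdaSGD and 2AdaSPIDER extend to moments of order $\Theta(\alpha m)$ and $\Theta(\alpha\wedge\nu^{-1})$, respectively, and no further, even under bounded noise. With the identity or Adam-like matrix, no choice of constants in (5) makes 2AdaSPIDER optimal at high confidence. The exact critical moments at a fixed positive step size remain open.

## Appendix

A *stage* is one iteration of 2AdaSGD or one epoch of 2AdaSPIDER. Stages are numbered from zero, and $\ell\in\{1,m\}$ denotes their length.

### A. Moment Upper Bounds

Put $q=1-\lambda/2\ge3/4$, $e_t=v_t-\nabla f(x_t)$, $D_t=\|g_t\|^2+\|e_t\|^2$ and

$$E_t=\frac\Delta\eta+\frac{2(F(x_t)-F^*)}{\eta q}.$$

Then $E_t\ge\Delta/\eta$ and $E_0\le4\Delta/\eta$.

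**Lemma 1.** *We have $\|\mathcal G_t\|^2\le2D_t$. For $\theta\in[0,1/4]$ and $k=q^{-2}+\theta$,*

$$E_{t+1}+(1-\theta)\|g_t\|^2+\theta D_t\le E_t+k\|e_t\|^2.\tag{10}$$

*Proof.* By (2), $A_tg_t-v_t\in\partial h(x_{t+1})$. Monotonicity of $\partial h$ and $A_t\succeq I$ give $\|\mathcal G_t-g_t\|\le\|e_t\|$, which proves the first claim. The subgradient inequality and smoothness give

$$F(x_{t+1})-F(x_t)\le-\eta q\|g_t\|^2+\eta\langle e_t,g_t\rangle\le-\frac{\eta q}2\|g_t\|^2+\frac\eta{2q}\|e_t\|^2.$$

Multiply by $2/(\eta q)$ and add $\theta\|e_t\|^2$ to both sides. ∎

The next lemma is a Gaussian comparison in the manner of Eaton (1970) and Pinelis (1994).

**Lemma 2.** *Let $\bar X$ be the mean of $b$ vectors drawn without replacement from a centered population whose norms are at most $\sigma$. Let $\varsigma\ge\sigma^2/b$. For $p\ge3/2$, every vector $z$ and $0\le y=2u\varsigma<1$,*

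$$\big\|\|\bar X\|^2\big\|_p\le\varsigma\|Z^2\|_p,\qquad \mathbb Ee^{u\|z+\bar X\|^2}\le\frac{e^{u\|z\|^2/(1-y)}}{\sqrt{1-y}}.\tag{11}$$

*Proof.* Let $H$ be even and convex with $H''$ convex. Sampling with replacement can only increase the mean of a convex function of the sum (Hoeffding 1963, Theorem 4, whose proof applies to vectors). We may therefore take independent draws.

The function $r\mapsto H(\sqrt r)$ is nondecreasing and convex, because $H'(t)/t$ is nonnegative and nondecreasing for $t>0$. For centered $X$ with $\|X\|\le a$, we have $\|z+X\|^2\le\|z\|^2+a^2+2\langle z,X\rangle$. The inner product is centered and bounded by $a\|z\|$, so

$$\mathbb EH(\|z+X\|)\le\tfrac12H(\|z\|+a)+\tfrac12H(\|z\|-a)\le\mathbb EH(\|z\|+aZ).$$

The last step is Jensen's inequality, since the middle expression is convex in $a^2$ for the same reason.

The function $t\mapsto\mathbb EH(t+aZ)$ has the same properties as $H$. Iterating with $a=\sigma/b$ gives $\mathbb EH(\|z+\bar X\|)\le\mathbb EH(\|z\|+\sigma Z/\sqrt b)$. Take $H(t)=|t|^{2p}$ and $H(t)=e^{ut^2}$. ∎

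Conditionally on the past, the error of an adaptive batch thus satisfies (11) with $\varsigma=\max\{\beta_t/\alpha,\epsilon/\alpha_2\}$. A full batch has no error.

**Lemma 3.** *Let $p\ge1$ and $\theta>0$, and let $W_s\ge0$ be known at the start of stage $s$. Suppose that, conditionally on the history at that time,*

$$\Big\|W_{s+1}+\theta\sum_{t\in\text{stage }s}D_t\Big\|_p\le W_s+\phi,\qquad \phi=\frac{\theta\ell\epsilon}4.\tag{12}$$

*Then $\|\tau\|_p\le4W_0/(\theta\epsilon)+2\ell$.*

*Proof.* Let $S$ be the stage containing $\tau$. Put $H_s=\theta\sum_{t<s\ell}D_t-s\phi$ and $V_s=W_s+H_s+\phi$. Before $\tau$ we have $D_t>\epsilon/2$, so $H_s\ge s\phi$ for $s\le S$.

The variable $V_{s+1}$ is $H_s$ plus the variable inside the norm in (12). By Minkowski's inequality, $V^p_{s\wedge(S+1)}$ is a supermartingale. Since $V_{s+1}\ge H_s$, we get $\phi\|S\wedge s\|_p\le W_0+\phi$ for every $s$. Let $s\to\infty$ and use $\tau\le\ell(S+1)$. ∎

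**Proof of Theorem 1(a).** Since $\bar\alpha\ge9/4$, we have $\kappa_0(\bar\alpha)>2$ and may assume $p\ge3/2$. Choose $\theta>0$ so small that the hypothesis holds with $\alpha'=(1-\theta)\alpha/k$ in place of $\bar\alpha$. Take $\alpha_2\ge4\alpha/\theta$. For $\gamma\in(0,1]$, define

$$X_t=(1-\theta)\Big(\|g_t\|^2+\frac{\alpha\epsilon}{\alpha_2}\Big),\qquad S_t=\sum_{i=1}^mX_{t-i},\qquad W_t=E_t+\sum_{i=1}^m\Big(1-\frac{\gamma(i-1)}m\Big)X_{t-i}.$$

By (10),

$$W_{t+1}+\theta D_t\le Y_t+\phi,\qquad Y_t=\Big(W_t-\frac{\gamma S_t}m\Big)+k\|e_t\|^2,$$

and the term in parentheses is nonnegative. The vector $\sqrt k\,e_t$ satisfies (11) with $\varsigma=S_t/(\alpha'm)$. To prove (12), it suffices to show that $\|Y_t\|_p\le W_t$ conditionally.

If $p<\kappa_0(\alpha')$, take $\gamma=1$ and apply Minkowski's inequality with (11).

Otherwise $p\le\frac m2(\alpha'-1-\ln\alpha')$, and we take $\gamma=\ln\alpha'/(\alpha'-1)$. Since $W_t\ge(1-\gamma)S_t$,

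$$y:=\frac{2pS_t}{\alpha'mW_t}\le1-\frac1{\alpha'}.$$

On this range, convexity gives $-\ln(1-y)\le\gamma\alpha'y$. Using $(1+x)^p\le e^{px}$ and (11),

$$\mathbb E(Y_t/W_t)^p\le e^{-\gamma\alpha'y/2}(1-y)^{-1/2}\le1.$$

Finally, $W_0\le5\Delta/\eta+m\phi$, so Lemma 3 gives (6). ∎

**Proof of Remark 2.** Lemma 1 with $\theta=0$ gives

$$\sum_{t<T}\|\mathcal G_t\|^2\le8\Delta/\eta+6\sum_{t<T}\|e_t\|^2.$$

For $T\ge16T_0$, the event $\tau\ge T$ therefore forces $\sum_{t<T}\|e_t\|^2>T\epsilon/12$. By (11), $\mathbb Ee^{12\|e_t\|^2/\epsilon}\le\sqrt2$ conditionally. The probability is thus at most $e^{-T}2^{T/2}\le e^{-T/2}$. ∎

**Proof of Theorem 2(a).** Number the iterations of one epoch $0,\dots,m-1$. Let $\beta$ and $\beta'$ be the averages in (3) at its start and end.

*The case $p=1$.* The increments of $e_t$ are orthogonal, and each has conditional second moment at most $\nu\|g_{t-1}\|^2/m$. Summing (10) gives

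$$\mathbb E\Big[E_m+(1-\theta-k\nu)m\beta'+\theta\sum_tD_t\Big]\le E_0+km\Big(\frac\beta\alpha+\frac\epsilon{\alpha_2}\Big).$$

For $\theta=1/20$, (5) implies $k/\alpha\le1-\theta-k\nu$. Hence (12) holds with $W=E+(1-\theta-k\nu)m\beta$ once $\alpha_2$ is large.

*The case $p\ge3/2$.* Put $z_t=e_t-e_0$ and $k_1=k_0/\theta$. Then $k\|e_t\|^2\le k_0\|e_0\|^2+k_1\|z_t\|^2$. Define

$$U_t=E_t+\sum_{j<t}\big((1-2\theta)\|g_j\|^2+\theta D_j\big)+(m-t)\big(k_0\|e_0\|^2+k_1\|z_t\|^2\big).$$

With $k'=k_1(m-t-1)$, inequality (10) gives

$$U_{t+1}\le U_t-\theta\|g_t\|^2+k'\big(\|z_{t+1}\|^2-\|z_t\|^2\big),\qquad U_t\ge\theta\|g_t\|^2+k'\|z_t\|^2.$$

In particular, $U_m\le U_{m-1}$.

For $t<m-1$, condition on the history through the computation of $x_{t+1}$. The increment $z_{t+1}-z_t$ averages centered vectors of norm at most $2\lambda\|g_t\|$, so it satisfies (11) with $\varsigma=4\nu\|g_t\|^2/m$. Take $u=pk'/U_t$. By (8),

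$$y=2u\varsigma\le\frac{\theta\|g_t\|^2}{3U_t}\le\frac13,\qquad u\|z_t\|^2\le p.$$

Consequently,

$$\ln\mathbb Ee^{u(\|z_{t+1}\|^2-\|z_t\|^2)}\le-\frac12\ln(1-y)+\frac{py}{1-y}\le3py\le\frac{p\theta\|g_t\|^2}{U_t}.$$

Together with $(1+x)^p\le e^{px}$, this shows that $U_t^p$ is a supermartingale.

Set $W=E+(1-2\theta)m\beta$ at the start of each epoch. Then $U_m$ is the variable inside the norm in (12). Conditionally on the start of the epoch,

$$\|U_m\|_p\le\|U_0\|_p\le E_0+k_0m\|Z^2\|_p\max\{\beta/\alpha,\epsilon/\alpha_2\}.\tag{13}$$

By (8), this is at most $W+\phi$ once $\alpha_2$ is large. In both cases $W_0\le5\Delta/\eta$, and Lemma 3 applies. ∎

### B. Tail Lower Bounds

By scaling we take $L=\Delta=1$, so $\eta=\lambda$. We fix $K$ and let $\epsilon\to0$. For 2AdaSGD we also let $\sigma\to\infty$. All $o(\cdot)$ and $O_P(\cdot)$ terms refer to this limit.

**The construction.** There are two coordinates, $u$ and $w$. The first supplies an initial large gradient and keeps the early iterates nonstationary. The second amplifies noise inside a well, beyond whose rim lies a long noiseless slope.

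Let $\omega=1$ for 2AdaSGD and $\omega=\sqrt{\lambda m}$ for 2AdaSPIDER. In both cases $\omega^2\epsilon\to0$. Put $r=\sqrt{8K}$ and $R=r\omega$. Choose $\mu\in\{0,1\}$, with $\mu=0$ for 2AdaSGD. Set $f(u,w)=\Phi_1(u)+\Phi_2(w)$, where

$$\Phi_1'(u)=-\max\Big\{\frac12-u,\ \ 2\sqrt\epsilon\wedge\Big(\frac1{8\sqrt\epsilon}-u\Big)_+\Big\}.$$

The function $\Phi_2$ is even with $\Phi_2(0)=0$, and for $w\ge0$,

$$\Phi_2'(w)=\frac{\big(R-|w-(2-\mu)R|\big)_+}{\omega^2}-\min\Big\{2\sqrt\epsilon,\ \frac{(w-3R)_+}{\omega^2},\ \frac{(3R+4K/\sqrt\epsilon-w)_+}{\omega^2}\Big\}.$$

The first term has integral $8K$ and the second at most $8K$, so $\Phi_2\ge0$. The derivative $\Phi_2'$ is $\omega^{-2}$-Lipschitz. It equals $\mu w/\omega^2$ for $|w|\le R$. For small $\epsilon$, it equals $-2\sqrt\epsilon\,\mathrm{sign}(w)$ when $4R\le|w|\le4K/\sqrt\epsilon$.

Start at $(0,\mu\omega)$. Then $f$ is $1$-smooth, and the initial gap is at most $3/8+1/2<1$.

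The components have exact $u$-derivatives and

$$\partial_wf_i=\Phi_2'(w)+\xi_i\psi(w)+\zeta_i\varphi(w),$$

where $(\xi_i,\zeta_i)$ takes each value in $\{\pm1\}^2$ equally often, and

$$\psi(w)=(1-\mu)\,\sigma'\min\{1,(5-|w|/R)_+\}.$$

For 2AdaSGD, take $\sigma'=\sigma$ and $\varphi=0$. For 2AdaSPIDER, choose $a\sim m^{-1/4}$ with $5R/a$ an integer, and take

$$\sigma'=\sigma-a,\qquad \varphi(w)=\big(1-\omega^{-2}-\sigma/R\big)\,\mathrm{dist}(w,a\mathbb Z)\,\mathbf 1\{|w|\le5R\}.$$

Assumption 1 holds in both cases, and Assumption 4 holds for 2AdaSPIDER.

We choose $n$ last. Batch sizes are bounded independently of $n$. For large $n$, the signs drawn in the first $KT_0+1$ iterations are therefore independent up to an error $o(1)$ in total variation. We treat them as independent.

We say that the run *escapes* if, within a number of stages bounded independently of $\epsilon$, some stage ends with $5R<|w|\le K/\sqrt\epsilon$.

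**Lemma 4.** *For small $\epsilon$, escape implies the event in (7) or (9), respectively. Moreover, $\|\nabla f(x_t)\|^2\ge4\epsilon$ for all $t\le KT_0$.*

*Proof.* The coordinate $u$ follows exact gradient descent. For $t\le T_0/20$,

$$|\Phi_1'(u_t)|=\max\{\tfrac12(1-\lambda)^t,\ 2\sqrt\epsilon\},\tag{14}$$

and afterwards this derivative is at most $2\sqrt\epsilon$ in magnitude. Escape takes $O(\ell)=o(T_0)$ iterations, so (14) gives the gradient bound until then.

After escape there is no noise, and $|w|$ grows by $2\lambda\sqrt\epsilon$ per iteration. It stays below $3K/\sqrt\epsilon$ through time $KT_0$, so $|\Phi_2'(w_t)|=2\sqrt\epsilon$.

All but $o(T_0)$ of these iterations belong to stages with $\beta_t\le8\epsilon$. Their adaptive batches have size at least $\sigma^2/(2\epsilon)$, which gives the count in (7). For 2AdaSPIDER, the cost per iteration is asymptotically at least

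$$2b+\frac{\sigma^2}{2\epsilon m}\ge\frac{2\lambda\sigma}{\sqrt{\nu\epsilon}},$$

which gives the count in (9). ∎

In the rest of this section, $v_t$ denotes the $w$-coordinate of the estimate.

**Lemma 5.** *Condition on the history through the first batch of an epoch of 2AdaSPIDER, and number its iterations from zero. Suppose $|w_0|\le R$ and $0<\omega|v_0|=O(1)$. Then $v_t$ keeps its sign and $\max_tv_t/v_0=O_P(1)$. Uniformly over those $t<m$ with $|w_t|\le5R$,*

$$\ln\frac{v_t}{v_0}=\sqrt\nu\,B_\epsilon(t/m)-\frac{\nu t}{2m}-\lambda\sum_{j<t}\pi_j+o_P(1).\tag{15}$$

*Here $B_\epsilon$ converges in law to Brownian motion, and $\pi_j$ is the secant slope of $\Phi_2'$ along step $j$, so $\lambda|\pi_j|\le1/m$. The estimates are uniform in the conditioning.*

*Proof.* Let $\pi_t'$ and $\pi_t''$ be the secant slopes of $\psi$ and $\varphi$. All three slopes are known before the next batch is drawn. If $\bar\xi_t$ and $\bar\zeta_t$ are the means of its signs, (4) becomes

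$$v_{t+1}=v_t(1-y_t),\qquad y_t=\lambda(\pi_t+\pi_t'\bar\xi_t+\pi_t''\bar\zeta_t),\qquad |y_t|\le\tfrac12.$$

Thus $(1+1/m)^{-t}v_t/v_0$ is a positive supermartingale, which proves the first two claims.

It follows that $w_t$ moves monotonically through a distance $O_P(\sqrt m)$. Only $O_P(m^{3/4})$ steps therefore meet a corner of $\varphi$. On every other step inside $[-5R,5R]$ we have $|\pi_t''|=1-o(1)$. Also, $|\pi_t'|\le\sigma/R=o(1)$.

Put $\varrho_t=-\mathrm{sign}(\pi_t'')\bar\zeta_t$, with $\mathrm{sign}(0)=1$. By symmetry, these variables are independent means of $b$ signs. Since $\lambda^2m/b\to\nu$, the functional central limit theorem shows that $\lambda\sum_{j<t}\varrho_j$ converges to $\sqrt\nu B(t/m)$. This defines $B_\epsilon$.

Up to the exit from $[-5R,5R]$, the variables $y_t-\lambda\pi_t+\lambda\varrho_t$ are martingale differences with total conditional variance $o_P(1)$. Their partial sums and their sum of squares are therefore $o_P(1)$. The law of large numbers then gives $\sum_{j<t}y_j^2=\nu t/m+o_P(1)$. Finally, $\sum_j\mathbb E|y_j|^3=O(m^{-1/2})$. Expanding $\ln(1-y_j)$ proves (15). ∎

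We will use the bound

$$\mathbb P\Big(\min_{1/2\le t\le1}B(t)>x\Big)\ge\tfrac12\,\mathbb P\big(B(1/2)>x+1\big)\ge e^{-Cx^2}\qquad(x\ge1),\tag{16}$$

where $C$ is absolute.

Define the *level* of stage $s$ by

$$Q_s=\sum_{i=1}^m\Big(1-\frac{i-1}m\Big)\|g_{s-i}\|^2\quad\text{(2AdaSGD)},\qquad Q_s=\omega^2v_{sm}^2\quad\text{(2AdaSPIDER)}.$$

Let $\Sigma_s$ be $\mu$ plus the distance traveled by $w/\omega$ before stage $s$. If $\Sigma_s<r$, the run has stayed in $|w|<R$.

**Lemma 6.** *Let $\vartheta\in(0,1)$. Condition on a history, up to the time when $Q_s$ is determined, with*

$$\vartheta r<\sqrt{Q_s}<r,\qquad \Sigma_s<r.\tag{17}$$

*In the limit, the probability of escape in stage $s$ is at least a positive constant independent of $r$. For 2AdaSPIDER it is at least $\exp(-C\nu^{-1}\ln^2(50/\vartheta))$.*

*Proof.* For 2AdaSGD, $Q_s/m\le\beta_s\le Q_s$, and $v_s$ is asymptotically normal with mean zero and variance $\beta_s/\alpha$. The event $6r<\lambda|v_s|<7r$ implies escape, and its probability is bounded below independently of $r$.

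For 2AdaSPIDER, suppose $\sqrt\nu B_\epsilon>\ln(50/\vartheta)$ on $[1/2,1]$. Note that $50e^{-9/8}>16$. If the run stayed in $[-5R,5R]$, then (15) would give $|v_t|\ge16|v_0|/\vartheta$ in the second half of the epoch, outside an event of probability $o(1)$. The variable $w/\omega$ would then move monotonically by more than $7r$, which is impossible.

The run therefore leaves $[-5R,5R]$ and does not turn back. Its displacement is $O_P(\omega)=o_P(\epsilon^{-1/2})$, so it escapes. Now use (16). ∎

**The limiting recursions.** Consider the auxiliary problem in which the formulas for $\Phi_2'$, $\psi$ and $\varphi$ on $|w|\le R$ are used on the whole line. Its run coincides with the true run until $|w|$ exceeds $R$. Lemma 5 holds for it without the restriction on $w_t$, and with $\lambda\pi_j=\mu/m$.

When $\omega^2\beta_t$ is bounded, the adaptive batch size tends to infinity. By the central limit theorem, $\omega$ times its error is asymptotically normal with variance $(1-\mu)\omega^2\beta_t/\alpha$. The contribution of $\varphi$ vanishes because $a\to0$.

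These conditional limits are uniform over bounded states and continuous in the state. By induction, any fixed number of stages converges jointly in law to the following recursions, in which the $Z_s$ and $B_s$ are independent copies of $Z$ and $B$.

*2AdaSGD.* By (14), the limit satisfies

$$Q_{s+1}=Q_s+\tfrac14(1-\lambda)^{2s}+(Z_s^2/\alpha-1)\beta_s,\qquad \Sigma_{s+1}-\Sigma_s=\lambda|Z_s|\sqrt{\beta_s/\alpha}.$$

*2AdaSPIDER.* Put $G_s(t)=e^{\sqrt\nu B_s(t)-(\mu+\nu/2)t}$. Then $\Sigma_{s+1}-\Sigma_s=\sqrt{Q_s}\int_0^1G_s$.

- If $\mu=0$ and $s\ge1$, the next value of $\omega^2\beta$ is $Q_s\int_0^1G_s^2$. Hence $Q_{s+1}=Q_s(Z_{s+1}^2/\alpha)\int_0^1G_s^2$. In stage zero, (14) adds $1/(4(2-\lambda))$ to $\omega^2\beta$, so $Q_1>0$ almost surely when $\alpha<\infty$.
- If $\mu=1$, then $\omega v=w/\omega$ at the start of each epoch. Hence $Q_0=1$ and $Q_{s+1}=Q_s(1-\int_0^1G_s)^2$.

In each case $Q_1>0$, and for $s\ge1$,

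$$M^{(s)}Q_s\le Q_{s+1}\le\bar M^{(s)}Q_s,\qquad \Sigma_{s+1}-\Sigma_s\le\bar M^{(s)}\sqrt{Q_s}.\tag{18}$$

The pairs $(M^{(s)},\bar M^{(s)})$ are i.i.d., finite and independent of $(Q_1,\Sigma_1)$. For 2AdaSGD, $M^{(s)}$ has the law of $M$ and $\bar M^{(s)}=2+Z_s^2$. Here we use $Q_s/m\le\beta_s\le Q_s$ and $\frac14(1-\lambda)^{2s}\le Q_s$. For 2AdaSPIDER, $M^{(s)}$ has the law of $M_\mu$ and $\bar M^{(s)}=1+M^{(s)}+\int_0^1G_s$.

**Lemma 7.** *Suppose (18) holds and $\mathbb E(M^{(1)})^p>1$. There are $c>0$ and $\vartheta\in(0,1)$ such that, for every large $r$ and some finite $J=J(r)$, condition (17) holds at some $s\le J$ with probability at least $cr^{-2p}$.*

*Proof.* Let $\Pi_j=M^{(1)}\cdots M^{(j)}$. We claim that $\mathbb P(\Pi_j>\Gamma)>\Gamma^{-p}$ for some $j$ and some $\Gamma>1$. Otherwise, for every $0<p'<p$ and every $j$,

$$\big(\mathbb E(M^{(1)})^{p'}\big)^j=\mathbb E\Pi_j^{p'}\le\frac p{p-p'}.$$

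This forces $\mathbb E(M^{(1)})^{p'}\le1$, and Fatou's lemma contradicts the hypothesis.

Divide the stages $s\ge1$ into blocks of length $j$. Call a block *good* if the product of its $M^{(s)}$ exceeds $\Gamma$ and all its $\bar M^{(s)}$ are below $\Lambda$. Choose $\Lambda$ so large that a block is good with probability at least $\Gamma^{-p}$, and that

$$\Lambda^{-1}<Q_1<\Lambda,\qquad \Sigma_1<\Lambda$$

holds with probability at least $1/2$.

On this event, along consecutive good blocks, the level grows by a factor between $\Gamma$ and $\Lambda^j$ per block. Summing a geometric series gives $\Sigma_s\le C'\sqrt{Q_s}$ at block ends, for a constant $C'\ge1$.

Put $\vartheta=1/(2C'\Lambda^{j/2})$. For large $r$, the first block end with $\sqrt{Q_s}>\vartheta r$ has $\sqrt{Q_s}\le r/(2C')$, and so satisfies (17). It occurs within $i=\lceil\log_\Gamma(\Lambda r^2)\rceil$ good blocks. The probability is at least $\frac12\Gamma^{-pi}\ge cr^{-2p}$. ∎

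**Proof of Theorems 1(b) and 2(b).** The event in Lemma 7 is open in $(Q_s,\Sigma_s)_{s\le J}$. By the portmanteau theorem, its probability for the auxiliary run has lower limit at least $cr^{-2p}$. At the first stage satisfying (17), the true and auxiliary runs still coincide.

Lemmas 6 and 4 now give (7) and (9) for large $K$, since $r^2=8K$. Smaller $K$ follow by decreasing $c$.

For the last claim of Theorem 2(b), take $\mu=1$. Then $Q_0=1+o_P(1)$ and $\Sigma_0=1$. Apply Lemma 6 in stage zero with $\vartheta=1/(2r)$, and use $\ln(100r)\le9\ln(2K)$. ∎

### C. The Critical Moments

If (7) or (9) holds with exponent $p$, then (6) fails for every order above $p$, because $m=o(T_0)$ and $K$ is arbitrary. Hence $\kappa\le p$.

**Proof of Theorem 1(c).** For $\bar\alpha\ge9/4$ we have $\bar\alpha-1-\ln\bar\alpha\ge0.19\bar\alpha$. Since $\bar\alpha\ge9\alpha/16$, part (a) gives $\kappa\ge\alpha m/20$.

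The event $Z^2\ge\alpha(m+1)$ has probability at least $e^{-\alpha(m+1)}$ and implies $M\ge2$. Hence $\mathbb EM^{3\alpha m}>1$.

If $m=1$, then $M=Z^2/\alpha$, so $\mathbb EM^p>1$ for all $p>\kappa_0(\alpha)$. Finally, as $m\to\infty$,

$$M^{\alpha m/2}\to e^{(Z^2-\alpha)/2}\,\mathbf 1\{Z^2\ge\alpha\}.$$

The limit has infinite mean, so Fatou's lemma gives $\mathbb EM^{\alpha m/2}>1$ for large $m$. ∎

**Proof of Theorem 2(c).** With $\theta=1/4$ we have $k_0\le2.54$, and (8) holds whenever

$$\tfrac32\le p\le\frac\alpha6\wedge\frac1{1000\nu}.$$

Together with $\kappa\ge1$, this gives the lower bound.

The integral in $M_0$ has mean at least one. Jensen's inequality gives $\mathbb EM_0^p>1$ for $p>\kappa_0(\alpha)$. Also, $M_1\ge4$ when $\sqrt\nu B>\ln20$ on $[1/2,1]$. By (16), $\mathbb EM_1^{C_1/\nu}>1$ for an absolute $C_1$. This proves the upper bound.

For $3/2\le p<\kappa_0(\alpha)$, condition (8) holds if we first take $\theta$ small and then $\lambda$ and $\nu$ small. This proves the limit.

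Finally, let $\alpha=4$ and $\nu=1/4$. We have $\mathbb Ee^{j(2\sqrt\nu B(t)-\nu t)}=e^{\nu(2j^2-j)t}$. By independence of increments, the third moment of the integral in $M_0$ is

$$6\int_{\substack{s_1,s_2,s_3\ge0\\ s_1+s_2+s_3\le1}}e^{(15s_1+6s_2+s_3)/4}\,ds=6\Big(-\frac{32}{45}+\frac{32}{35}e^{1/4}-\frac{32}{135}e^{3/2}+\frac{32}{945}e^{15/4}\Big)>5.$$

Since $\mathbb EZ^6=15$, we get $\mathbb EM_0^3>75/64>1$. By continuity, $\mathbb EM_0^p>1$ also holds for some $p<3$. ∎

### D. Tuning and the Choice of Matrix

**Proof of Theorem 3.** *Lower bound.* Put $y=\sqrt{\nu\ln(1/\delta)/C_0}$.

If $y\ge2$, take $K=y/2$. Since $\ln(2K)<y$, the last claim of Theorem 2(b) gives the event in (9) probability greater than $\delta$. Its budget factor is $K/\sqrt\nu=\frac12\sqrt{\ln(1/\delta)/C_0}$.

If $y<2$, use the noiseless problem $f=\Phi_1$. By (14), $\tau\ge T_0/20$. The count in Lemma 4 then gives a budget factor of at least $1/(20\sqrt\nu)\ge\frac1{40}\sqrt{\ln(1/\delta)/C_0}$.

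*Upper bound.* Let $p=\max\{3/2,\ln(1/\delta)\}$, and choose

$$\lambda=\tfrac12,\quad \alpha=6p,\quad \alpha_2=128,\quad \nu=\frac1{1000p},\quad \bar m=p^{-1/2}.$$

Then (8) holds with $\theta=1/4$. If $\beta/\alpha\ge\epsilon/\alpha_2$ in an epoch, (13) is already at most $W$.

Otherwise put $\varsigma=k_0m\epsilon/\alpha_2$, and let $E\ge\Delta/\eta$ be the value of $E_t$ at the start of the epoch. For small $\epsilon$ we have $4p\varsigma\le E$, so (11) gives

$$\|U_0\|_p\le E\,(1-2p\varsigma/E)^{-1/(2p)}\le Ee^{2\varsigma/E}\le E+3\varsigma\le W+\frac{m\epsilon}{16}.$$

Thus (12) holds in both cases, and $\|\tau\|_p\le80T_0+2m$. By Markov's inequality, $\tau\le e(80T_0+2m)$ with probability at least $1-\delta$.

Each epoch costs at most $2bm+\lceil128\sigma^2/\epsilon\rceil$ calls, which is $O(\sigma\sqrt{p/\epsilon})$ per iteration. Since $m=o(T_0)$, the claim follows. ∎

**Proof of Theorem 4.** (a) Fix a problem from Appendix B. For $\mathbf u,\mathbf w\in\mathbb R^j$, define

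$$\tilde f_i(\mathbf u,\mathbf w)=f_i\big(\mathbf 1^T\mathbf u/\sqrt j,\ \mathbf 1^T\mathbf w/\sqrt j\big).$$

This preserves the assumptions. Over the fixed horizon, every gradient coordinate is $O(j^{-1/2})$. The Adam-like matrix is therefore $I+O(j^{-1/2})$, and it is scalar on each of the two groups of coordinates.

There are finitely many sampling histories. Along a subsequence $j\to\infty$, the batch size after each history becomes constant. The runs then converge to runs with $A_t=I$ whose batch sizes are within one of the unrounded value in (3).

Appendix B holds uniformly over such roundings, and Lemma 4 leaves a margin between $4\epsilon$ and $\epsilon$. The lower bounds therefore hold for some finite $j$.

(b) Here $\|g_t\|\le\sqrt\epsilon$ and $\|v_t\|\|g_t\|\ge\sqrt\epsilon\|v_t\|-\epsilon/4$. Whenever $\|\nabla f(x_t)\|^2>\epsilon$, smoothness gives

$$f(x_t)-f(x_{t+1})\ge\eta\big(\tfrac34\|v_t\|\|g_t\|-\sqrt\epsilon\|e_t\|\big)\ge\eta\big(\tfrac9{16}\epsilon-\tfrac74\sqrt\epsilon\|e_t\|\big).$$

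Conditionally on the start of an epoch, $\mathbb E\|e_t\|^2\le\epsilon/\alpha_2+\nu\epsilon=\epsilon/100$. The epoch average of $\|e_t\|/\sqrt\epsilon$ thus has conditional mean at most $1/10$ and conditional variance at most $1/100$.

Run $S=\lceil4T_0/m\rceil$ epochs. By Chebyshev's inequality for martingales, the overall average is at most $1/7$ with probability $1-O(1/S)$, which tends to one. On this event, if no iterate were $\epsilon$-stationary, $f$ would decrease by at least $4T_0\eta\epsilon\cdot\frac5{16}>\Delta$. This contradicts Assumption 2. The $S$ epochs cost $O(L\Delta\sigma\epsilon^{-3/2})$ SFO calls. ∎
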